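# Sharp Comparisons of the Quadratic and Pseudo-Polynomial Bounds for the Dynamic Knapsack Problem with Stochastic Item Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study relaxations of the dynamic knapsack problem in which items have deterministic values and independent random sizes that are revealed upon insertion. Blado and Toriello strengthened the Multiple Choice Knapsack (MCK) bound with pairwise interactions between items, and found the resulting quadratic bound (Quad) empirically comparable to Ma's pseudo-polynomial bound (PP). We determine how far apart the two can be. On every instance,
$$\tfrac23\,\mathrm{PP}\;\le\;\mathrm{Quad}\;\le\;\big(1+\tfrac{2}{\sqrt3}\big)\,\mathrm{PP},$$
and neither constant can be improved. The upper inequality already holds for MCK, and it stays sharp if interactions of every order are allowed. Such interactions change the lower constant only to $1-1/e$. We also compare the bounds with the optimal value, without assumptions on the size distributions. When each single item is worth a vanishing fraction of the optimum, the worst-case ratio is $2/(1-e^{-2})$ for both MCK and Quad, and $2$ with interactions of every order.

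## 1 Introduction

In the dynamic knapsack problem with stochastic item sizes, a decision maker tries items one at a time, learns each size only by trying the item, and stops at the first overflow. A state consists of the remaining items and the remaining capacity. There are too many states for dynamic programming, so policies are evaluated against upper bounds that come from approximating the value function.

The simplest such bound, MCK [5], uses an approximation that is affine in both parts of the state. Two refinements go in different directions. The pseudo-polynomial bound PP [5, 14] allows an arbitrary nondecreasing function of capacity, but stays affine in the items. The quadratic bound Quad [6] stays affine in capacity, but adds diminishing returns between pairs of items. Unlike PP, it is polynomially solvable for many common distributions. In the experiments of [6] the two refinements are usually close, and each is sometimes the better one.

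We ask whether this closeness is guaranteed: *how much can be lost by choosing one refinement instead of the other?* To separate the effect of pairs from that of item interactions in general, we also consider a benchmark, denoted Set, which is affine in capacity and arbitrary in the set of remaining items. Our contributions are as follows.

i) We prove $\mathrm{MCK}\le(1+2/\sqrt3)\,\mathrm{PP}$. The constant is sharp for MCK, Quad and Set alike. It is also their exact worst-case ratio to the optimum when every item has unlimited copies.

ii) We prove $\mathrm{MCK}\le\frac32\mathrm{Quad}$ and $\mathrm{MCK}\le\frac{e}{e-1}\mathrm{Set}$. Both constants are sharp, even with PP in place of MCK. We also find the exact gap of Quad for *all-or-nothing* sizes, which either are zero or exceed the capacity.

iii) Let $v^*$ be the optimal value and $\theta$ the largest expected value of trying a single item. We prove $\mathrm{MCK}\le 2v^*/(1-e^{-2})+\theta$ and $\mathrm{Set}\le2v^*+\theta$. The leading constants are sharp, and the first is sharp for Quad as well.

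Table 1 collects these constants. All of our extremal examples have integer sizes.

**Table 1: Exact worst-case ratios**

| Ratio | Instances | $B=\mathrm{MCK}$ | $B=\mathrm{Quad}$ | $B=\mathrm{Set}$ |
|---|---|---|---|---|
| $B/\mathrm{PP}$ | all | $1+2/\sqrt3\approx2.155$ | $1+2/\sqrt3$ | $1+2/\sqrt3$ |
| $\mathrm{PP}/B$ | all | $1$ | $3/2$ | $e/(e-1)\approx1.582$ |
| $B/v^*$ | all-or-nothing | $e/(e-1)$ | $1/(1-e^{-2})\approx1.157$ | $1$ |
| $B/v^*$ | $\theta/v^*\to0$ | $2/(1-e^{-2})\approx2.313$ | $2/(1-e^{-2})$ | $2$ |

After a review of related work, Section 2 defines the bounds. Sections 3, 4 and 5 prove i), ii) and iii), respectively, and Section 6 lists the questions that remain open.

### 1.1 Literature Review

The problem goes back to [10], which solves the case of exponential sizes. Dean, Goemans and Vondrák [9] treat general distributions. They give a linear knapsack relaxation within a factor $32/7$ of the optimum and a polymatroid relaxation within a factor $4$; see [3] for recent work on the associated adaptivity gaps. Ma [14] introduces PP and rounds it, which shows $\mathrm{PP}\le2v^*$ for positive integer sizes.

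Blado, Hu and Toriello [5] introduce MCK, show that it is at least as tight as the linear knapsack relaxation, and show $\mathrm{PP}\le\mathrm{MCK}$. Blado and Toriello [6] introduce Quad and prove that MCK is asymptotically tight under moment and tail assumptions; related asymptotic results appear in [2]. Their later work [7] develops an exact algorithm from richer approximations. To our knowledge, the best available comparison of the two refinements was $1/2\le\mathrm{Quad}/\mathrm{PP}\le32/7$, obtained by passing through $v^*$.

Several of our tools have precedents. Lemma 2.1 is the averaging argument behind the factor $1-1/e$ in submodular maximization and correlation gaps [1, 8], with the exponential weights used in [12]. Affine bounds on renewal functions were studied by Marshall [15], and Erickson [11] bounded the renewal function within a factor $2$ using truncated means. Lemma 3.1 is in the same spirit. All-or-nothing instances are the classical quiz problem [4]. The constant $(1-e^{-2})/2$ also appears in an impossibility result for online stochastic knapsack [13].

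## 2 Problem Formulation and Preliminaries

An instance has a capacity $b>0$ and a finite item set $N$. Item $i$ has value $c_i>0$ and size $A_i\ge0$, and the sizes are independent. The optimal value with remaining items $M$ and remaining capacity $s$ satisfies $v^*_\varnothing=0$ and
$$v^*_M(s)=\max_{i\in M}\mathsf E\big[c_i+v^*_{M\setminus i}(s-A_i);\,A_i\le s\big].\tag{1}$$
It is nondecreasing in $M$ and in $s$. We write $v^*=v^*_N(b)$. Any nonnegative function that satisfies (1) with "$\ge$" in place of "$=$" bounds the value function from above, by induction on $|M|$.

**Notation** We write $\mathsf E[X;\mathcal A]=\mathsf E[X\mathbf 1_{\mathcal A}]$. As in [6], $\mathsf F_i(s)=\mathsf P(A_i\le s)$, $\bar{\mathsf F}_i(s)=1-\mathsf F_i(s)$ and $\tilde{\mathsf E}_i(s)=\mathsf E[\min\{s,A_i\}]$. Throughout,
$$\gamma:=1+\tfrac{2}{\sqrt3},\qquad\text{so that}\qquad(2\sqrt3-3)\gamma=1 .$$

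### 2.1 Bounds Affine in Capacity

The approximation $v_M(s)\approx qs+f(M)$ gives the bound
$$\mathrm{Set}:=\inf\big\{qb+f(N)\;:\;q\ge0,\ f:2^N\to\mathbb R_+,\ (2)\text{ holds}\big\},$$
where
$$q\tilde{\mathsf E}_i(s)+f(M\cup i)-\mathsf F_i(s)f(M)\ge c_i\mathsf F_i(s),\qquad i\in N,\ M\subseteq N\setminus i,\ s\in[0,b].\tag{2}$$
The bound Quad restricts $f$ to the form
$$f(M)=r_0+\sum_{i\in M}r_i-\sum_{\{k,l\}\subseteq M}r_{kl},\qquad r\ge0.\tag{3}$$
For such $f$, nonnegativity follows from (2) at $s=0$. The bound MCK further sets every $r_{kl}=0$. It is thus the infimum of $qb+r_0+\sum_{i\in N}r_i$ over $q,r\ge0$ with
$$q\tilde{\mathsf E}_i(s)+r_0\bar{\mathsf F}_i(s)+r_i\ge c_i\mathsf F_i(s),\qquad i\in N,\ s\in[0,b].\tag{4}$$
Hence $v^*\le\mathrm{Set}\le\mathrm{Quad}\le\mathrm{MCK}$.

Comparing coefficients shows that a function of the form (3) satisfies, for every $P\subseteq N$,
$$f(N)-f(P)=\frac12\sum_{i\notin P}\Big(\big[f(P\cup i)-f(P)\big]+\big[f(N)-f(N\setminus i)\big]\Big).\tag{5}$$

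The next lemma replaces a monotone set function by affine coefficients.

**Lemma 2.1.** *Let $g:2^N\to\mathbb R_+$ be nondecreasing and let $\lambda>0$. There are numbers $r_0,r_i\ge0$ and random sets $M_i\subseteq N\setminus i$, for $i\in N$, such that*
$$r_i=\mathsf E[g(M_i\cup i)-g(M_i)],\qquad r_0\ge\mathsf E[g(M_i)],\qquad \lambda r_0+\sum_{i\in N}r_i\le\frac{\lambda\, g(N)}{1-e^{-\lambda}} .$$

*Proof.* Let $R_t$ contain each item independently with probability $t$, and put $G(t)=\mathsf E[g(R_t)]$. Then $G'(t)=\sum_i\mathsf E[g(R_t\cup i)-g(R_t\setminus i)]$. Draw $T\in[0,1]$ with density $\lambda e^{\lambda t}/(e^\lambda-1)$. Set $M_i=R_T\setminus i$ and $r_0=\mathsf E[G(T)]$, and define $r_i$ as in the statement. Monotonicity gives $r_i\ge0$ and $r_0\ge\mathsf E[g(M_i)]$. Finally,
$$\lambda r_0+\sum_ir_i=\frac{\lambda}{e^\lambda-1}\int_0^1\big(e^{\lambda t}G(t)\big)'\,dt\le\frac{\lambda e^\lambda g(N)}{e^\lambda-1}.\qquad\square$$

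### 2.2 Pseudo-Polynomial Bound

The approximation $v_M(s)\approx W(s)+\sum_{i\in M}r_i$ gives PP. It is the infimum of $W(b)+\sum_{i\in N}r_i$ over $r\ge0$ and nondecreasing $W:[0,b]\to\mathbb R_+$ with
$$r_i+W(s)-\mathsf E[W(s-A_i);\,A_i\le s]\ge c_i\mathsf F_i(s),\qquad i\in N,\ s\in[0,b].\tag{6}$$
For integer sizes and capacity, writing $W(s)=\sum_{\sigma\le s}w_\sigma$ turns this into the dual of Ma's linear program [6, Section 2.2]. The definition makes sense for arbitrary distributions, and we use it in that generality. Taking $W(s)=qs+r_0$ shows that $v^*\le\mathrm{PP}\le\mathrm{MCK}$.

## 3 Capacity Approximation

We show that any solution of (6) can be made affine in capacity at the cost of a factor $\gamma$. Fix such a solution $(W,r)$ with $W(b)>0$, and rescale sizes and values so that $b=1$ and $W(1)=1$. We search for a solution of (4) in the one-parameter family
$$q\in[\gamma-1,\gamma],\qquad r_0=\gamma-q\in[0,1],\qquad\text{item coefficients }2r_i .$$
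Note that $q>1$. Call a pair $(i,s)$ *violated at $q$* if
$$c_i\mathsf F_i(s)>q\tilde{\mathsf E}_i(s)+r_0\bar{\mathsf F}_i(s)+2r_i,\tag{7}$$
and define its *load* as $x=q\tilde{\mathsf E}_i(s)+r_i$.

The argument has three steps. A violated pair forces both a lower and an upper estimate on $W$. These estimates are incompatible if two violated pairs have loads on opposite sides of $1-r_0$. A connectedness argument then finds a value of $q$ at which nothing is violated.

**Lemma 3.1.** *Suppose $(i,s)$ is violated at $q$ and has load $x$. Then:*

*(a) $W(t)\ge\min\{qt-x,\;x+r_0\}$ for all $t\in[0,1]$.*

*(b) $x<1$, and every nondecreasing affine function $\ell$ with $\ell\le W$ on $[0,1]$ satisfies*
$$x+\min\{r_0,\ \ell(1-x/q)\}<1 .$$

*Proof.* We drop the index $i$ and write $\mu=\tilde{\mathsf E}(s)$ and $p=\bar{\mathsf F}(s)$. Then $\mathsf E[A;A\le s]=\mu-ps$ and $\mu\le s$. By (7), $p<1$ and $c>x$.

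(a) Suppose that $W(t)<qt-x$ and $W(t)<x+r_0$ for some $t$. Let
$$\beta=\sup_{u\in[0,t]}\big(qu-W(u)\big)>x .$$
For $\eta>0$, choose $u\in[0,t]$ with $W(u)\le qu-\beta+\eta$. We apply (6) at $u$, using $W(u-A)\ge q(u-A)-\beta$ whenever $A\le u$.

If $u\ge s$, we keep only the outcomes $A\le s$ in the expectation and obtain
$$c\mathsf F(s)\le r+W(u)-(1-p)(qu-\beta)+q(\mu-ps)\le r+q\mu+p\big(W(u)-qs\big)+\eta .$$
Since $W(u)-qs<x+r_0-q\mu=r+r_0$, the right side is at most $q\mu+pr_0+2r+\eta$. This contradicts (7) for small $\eta$.

If $u<s$, we obtain $c\mathsf F(u)\le r+\eta+q\tilde{\mathsf E}(u)-\beta\bar{\mathsf F}(u)$. Therefore
$$c\mathsf F(u)+\beta\bar{\mathsf F}(u)\le x+\eta .$$
This is impossible for small $\eta$, because both $c$ and $\beta$ exceed $x$.

(b) Constraint (6) at capacity $1$ gives $c\mathsf F(s)\le r+1-\mathsf E[W(1-A);A\le s]$. Combined with (7), this yields
$$x+pr_0+\mathsf E[W(1-A);A\le s]<1 ,$$
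and in particular $x<1$. Now $\mu$ is a convex combination of $\mathsf E[A\mid A\le s]$ and $s$, so $\mathsf E[A\mid A\le s]\le\mu\le x/q$. The expectation above is therefore at least $(1-p)\,\ell(1-x/q)$, and the claim follows. □

**Lemma 3.2.** *Fix $q\in[\gamma-1,\gamma]$. No violated pair has load exactly $1-r_0$, and no two violated pairs have loads $x_1<1-r_0<x_2$.*

*Proof.* Suppose first that a violated pair has load $x=1-r_0$, so that $q=\gamma-1+x$. Let $\ell(t)=(qt-x)/(\gamma-1)$. Since $\gamma-1>1$ and $\ell(1)=1$, Lemma 3.1(a) and $W\ge0$ give $\ell\le W$. But $\ell(1-x/q)=1-x/(\gamma-1)\ge1-x$ and $r_0=1-x$, contradicting Lemma 3.1(b).

Now suppose that $x_1<1-r_0<x_2$. Define
$$k=x_1+r_0,\qquad\sigma=\min\{x_2+k,\ \gamma-k\},\qquad\ell(t)=\frac k\sigma\,(qt-x_1).$$
Then $k<1\le\sigma$ and $q=x_1+\gamma-k$. We check that $\ell\le W$ on $[0,1]$.

- If $qt\le x_1$, then $\ell(t)\le0$.
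- If $x_1\le qt\le x_1+\sigma$, then $\ell(t)\le\min\{qt-x_1,k\}\le W(t)$, by Lemma 3.1(a) for the first pair.
- If $qt>x_1+\sigma$, then $\sigma<\gamma-k$, so $\sigma=x_2+k$. Hence $\ell(t)\le k+(qt-x_1-\sigma)\le qt-x_2$. Since $W\le1<x_2+r_0$, Lemma 3.1(a) for the second pair gives $qt-x_2\le W(t)$.

Using $x_2\ge\sigma-k$, we compute
$$x_2+\ell(1-x_2/q)=x_2\Big(1-\frac k\sigma\Big)+\frac{k(\gamma-k)}\sigma\ \ge\ \sigma-2k+\frac{k\gamma}\sigma .$$
For fixed $\sigma$, the last expression is affine in $k$, and $k$ lies in $[0,\gamma-\sigma]$. At $k=0$ it equals $\sigma\ge1$. At $k=\gamma-\sigma$ it equals
$$3\sigma+\frac{\gamma^2}{\sigma}-3\gamma\ \ge\ (2\sqrt3-3)\gamma=1,$$
by the inequality of arithmetic and geometric means. Thus $x_2+\ell(1-x_2/q)\ge1$. Since also $x_2+r_0>1$, this contradicts Lemma 3.1(b) for the second pair. □

**Theorem 3.3.** *For every solution $(W,r)$ of (6), there are $q,r_0\ge0$ with $qb+r_0=\gamma W(b)$ such that $q$, $r_0$ and $(2r_i)_{i\in N}$ satisfy (4). Consequently,*
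$$\mathrm{Set}\le\mathrm{Quad}\le\mathrm{MCK}\le\gamma\,\mathrm{PP}.$$

*Proof.* If $W(b)=0$, then (6) gives $r_i\ge c_i\mathsf F_i(b)$, and we take $q=r_0=0$. Otherwise, normalize as above.

Let $Q_-$ be the set of $q\in[\gamma-1,\gamma]$ at which some violated pair has load below $1-r_0$. Define $Q_+$ in the same way with load above $1-r_0$. Each set is a union, over pairs $(i,s)$, of sets defined by strict linear inequalities in $q$. Both are therefore relatively open. By Lemma 3.2 they are disjoint, and together they contain every $q$ at which some pair is violated.

At $q=\gamma-1$ we have $r_0=1$, so $\gamma-1\notin Q_-$. At $q=\gamma$ we have $r_0=0$, so $\gamma\notin Q_+$ by Lemma 3.1(b). If the two sets covered the interval, both would be nonempty, contradicting its connectedness. Hence there is a $q$ at which no pair is violated. The resulting solution of (4) has value $\gamma W(b)+2\sum_ir_i$, and $2<\gamma$. □

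### 3.1 A Worst-Case Family

For $p\in(0,1)$ and an integer capacity $b\ge2$, let $I(n,b,p)$ consist of $n$ items of value $1$. Each has size $1$ with probability $1-p$ and size $b$ with probability $p$.

**Proposition 3.4.** *On $I(n,b,p)$, with $p$ fixed and $n,b\to\infty$,*
$$\mathrm{PP}\le\frac{1-p+p^2}{p},\qquad\mathrm{Set}\ge\frac{2-p}{p}-o(1).$$
*For $p=2-\sqrt3$ the ratio of these expressions tends to $\gamma$. The constant in Theorem 3.3 is therefore sharp for Set, Quad and MCK.*

*Proof.* Put $h=(1-p)/p$. Let $W=0$ on $[0,1)$, $W=h$ on $[1,b)$ and $W(b)=1+(1-p)h$. This function is nondecreasing, and it satisfies (6) with $r=0$ because $(1-p)(1+h)=h$. This proves the first bound.

For the second, let $(q,f)$ satisfy (2). We may assume $qb+f(N)<2/p$, so that $q=O(1/b)$. Apply (2) along a chain from $\varnothing$ to $N$, first always with $s=b$ and then always with $s=1$:
$$f(N)\ge n\big(1-q(pb+1)\big),\qquad f(N)\ge(1-p-q)\,\frac{1-(1-p)^n}{p}.$$
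The first inequality and $f(N)<2/p$ give $qb\ge1/p-o(1)$. The second gives $f(N)\ge(1-p)/p-o(1)$. Adding them proves the bound.

Finally, at $p=2-\sqrt3$ we have $(2-p)/(1-p+p^2)=\sqrt3/(6-3\sqrt3)=\gamma$. □

In this family, the value function drops as soon as the first unit of capacity is used, because the outcome $b$ no longer fits. A function that is affine in capacity cannot represent this drop, whatever it records about the items.

**Corollary 3.5.** *Suppose $\mathsf P(A_i>0)>0$ for all $i$. Let $v^\infty$ be the limit, as $m\to\infty$, of the optimal value with $m$ copies of each item. For every $m$, the MCK bound of the $m$-copy instance is at most $\gamma v^\infty$. The constant cannot be improved, even for Set.*

*Proof.* Let $W(s)$ be the limiting optimal value at capacity $s$. It is nondecreasing, and it is finite because each size distribution has a finite renewal function. Monotone convergence in (1) shows that $(W,0)$ satisfies (6) for every $m$, so Theorem 3.3 applies. Sharpness follows from Proposition 3.4, whose bound on PP does not depend on $n$. □

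## 4 Item Interactions

We now ask how much item interactions can gain over MCK, and hence over PP.

### 4.1 Structural Properties

For fixed $q$, put $a_i(s)=c_i\mathsf F_i(s)-q\tilde{\mathsf E}_i(s)$. Constraint (2) becomes
$$f(M\cup i)-f(M)+\bar{\mathsf F}_i(s)f(M)\ge a_i(s).\tag{8}$$
A feasible $f$ need not be monotone, but it always lies above a monotone solution.

**Lemma 4.1.** *If $f\ge0$ satisfies (8), then some nondecreasing $g$ with $g(\varnothing)=0$ and $g\le f$ also satisfies (8).*

*Proof.* Let $g(M)$ be the supremum of
$$\sum_{k=1}^m a_{i_k}(s_k)\prod_{j<k}\mathsf F_{i_j}(s_j)$$
over $m\ge0$, distinct items $i_1,\dots,i_m\in M$ and $s_1,\dots,s_m\in[0,b]$. Then $g$ is nondecreasing and $g(\varnothing)=0$. Placing $(i,s)$ at the front of a sequence shows $g(M\cup i)\ge a_i(s)+\mathsf F_i(s)g(M)$, which is (8). Applying (8) for $f$ successively to $i_1,\dots,i_m$, and then using $f\ge0$, shows that each such sum is at most $f(M)$. □

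**Theorem 4.2.** *On every instance,*
$$\mathrm{PP}\le\mathrm{MCK}\le\tfrac32\,\mathrm{Quad}\qquad\text{and}\qquad\mathrm{PP}\le\mathrm{MCK}\le\tfrac e{e-1}\,\mathrm{Set}.$$

*Proof.* Let $(q,f)$ satisfy (2), and let $g$ be given by Lemma 4.1.

For the second claim, apply Lemma 2.1 to $g$ with $\lambda=1$. Taking expectations in (8) for $g$ at $M=M_i$ gives $r_i+\bar{\mathsf F}_i(s)r_0\ge a_i(s)$, which is (4). This solution has value at most $qb+\frac e{e-1}f(N)$.

For the first claim, suppose $f$ has the form (3). Put $d_i=f(N)-f(N\setminus i)$ and $P=\{i:d_i<0\}$. We derive two inequalities for each item, writing $p=\bar{\mathsf F}_i(s)$.

Let $i\notin P$, and put $e_i=f(P\cup i)-f(P)$. Since all $r_{kl}\ge0$, we have $e_i\ge d_i\ge0$. Constraint (8) at $M=P$ and at $M=N\setminus i$ gives
$$a_i(s)\le e_i+pf(P),\qquad a_i(s)\le d_i+pf(N).$$

For the remaining items, add the elements of $P$ to $\varnothing$ in any order, and let $\delta_i\ge0$ be the increase in $g$ when $i$ is added. Then $\sum_{i\in P}\delta_i=g(P)\le f(P)$. For $i\in P$, we use (8) for $g$ at that step, and (8) for $f$ at $M=N\setminus i$:
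$$a_i(s)\le\delta_i+pf(P),\qquad a_i(s)\le f(N)-(1-p)f(N\setminus i)\le pf(N).$$
The last inequality holds because $d_i<0$.

Averaging the two inequalities for each item shows that (4) is satisfied by $q$ together with
$$r_0'=\frac{f(P)+f(N)}2,\qquad r_i'=\frac{e_i+d_i}2\quad(i\notin P),\qquad r_i'=\frac{\delta_i}2\quad(i\in P).$$
By (5),
$$r_0'+\sum_{i\in N}r_i'\le\frac{f(P)+f(N)}2+\big(f(N)-f(P)\big)+\frac{f(P)}2=\frac32f(N).\qquad\square$$

### 4.2 Case Study: All-or-Nothing Sizes

In the experiments of [6], Quad improves most on PP for Bernoulli sizes of high variance. We analyze the extreme form of those instances, in which each $A_i$ either is $0$ or exceeds $b$. Write $p_i=\mathsf P(A_i>b)$ and $w_i=c_i(1-p_i)$. The value function does not depend on capacity, so $\mathrm{Set}=v^*$. Theorem 4.2 then gives $\mathrm{PP}\le\mathrm{MCK}\le\frac e{e-1}v^*$. Quad has a much better guarantee.

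**Theorem 4.3.** *For all-or-nothing sizes, $\mathrm{Quad}\le v^*/(1-e^{-2})$.*

*Proof.* With $q=0$, constraint (2) reads $f(M\cup i)-(1-p_i)f(M)\ge w_i$. Let $Z=\{i:p_i=0\}$. For $0<p_i<1$, put $h_i=-\ln(1-p_i)$. For $\rho>0$, define
$$S_\rho=\{i:0<p_i<1,\ w_i>\rho p_i\},\qquad\Lambda_\rho=\sum_{i\in S_\rho}h_i .$$
Consider the policy that tries $Z$ first and then the other items in nonincreasing order of $w_i/p_i$. Each $S_\rho$ is a prefix of the latter order. Writing $w_i=\int_0^{w_i/p_i}p_i\,d\rho$ and telescoping gives
$$v^*\ge\sum_{i\in Z}w_i+\int_0^\infty\big(1-e^{-\Lambda_\rho}\big)\,d\rho.\tag{9}$$

We build a quadratic function for each $\rho$. If $\Lambda_\rho\ge2$, let $H_\rho\equiv1$. Otherwise let $H_\rho(y)=y-y^2/(\Lambda_\rho+2)$, for which
$$H_\rho'(y)+H_\rho(y)=1+\frac{y(\Lambda_\rho-y)}{\Lambda_\rho+2}.$$
In both cases $H_\rho\ge0$ and $(e^yH_\rho(y))'\ge e^y$ on $[0,\Lambda_\rho]$. Define
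$$f_\rho(M)=H_\rho\Big(\sum_{i\in M\cap S_\rho}h_i\Big).$$
This function has the form (3) with nonnegative coefficients. For $i\in S_\rho$, integrating the differential inequality over an interval of length $h_i$ gives $f_\rho(M\cup i)-(1-p_i)f_\rho(M)\ge p_i$. For $i\notin S_\rho$, the same expression equals $p_if_\rho(M)\ge0$. Hence
$$f(M)=\sum_{i\in M\cap Z}w_i+\int_0^\infty f_\rho(M)\,d\rho$$
is feasible for Quad, and
$$\mathrm{Quad}\le\sum_{i\in Z}w_i+\int_0^\infty\min\Big\{1,\frac{2\Lambda_\rho}{\Lambda_\rho+2}\Big\}\,d\rho.\tag{10}$$

It remains to compare the integrands of (10) and (9). Their ratio is decreasing in $\Lambda$ for $\Lambda\ge2$. For $0<\Lambda<2$, its logarithmic derivative is $(\Lambda+\Lambda^2/2)^{-1}-(e^\Lambda-1)^{-1}\ge0$. The ratio is therefore largest at $\Lambda=2$, where it equals $1/(1-e^{-2})$. □

**Proposition 4.4.** *The constants in Theorems 4.2 and 4.3 are sharp on all-or-nothing instances. In Theorem 4.2 they are sharp for PP as well as for MCK.*

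*Proof.* Take $b=1$ and $n\ge3$ identical items. Each has size $2$ with probability $p$ and size $0$ otherwise, and has value $p/(1-p)$. Then $w_i=p$ and $v^*=\mathrm{Set}=1-(1-p)^n$.

Let $p=1/n$. Constraint (6) at $s=0$ gives $r_i+W(0)/n\ge1/n$. Summing over $i$ shows $\mathrm{PP}\ge1$. On the other hand, $\mathrm{Set}\to1-1/e$. In (10) we have $\Lambda_\rho=-n\ln(1-1/n)\to1$ for $\rho<1$, and $\Lambda_\rho=0$ otherwise. Hence $\mathrm{Quad}\le2/3+o(1)$.

Let $p=2/n$, so that $v^*\to1-e^{-2}$. Suppose a feasible $f$ of the form (3) has $f(N)<1$. Constraint (2) at $s=0$, with $M=\varnothing$ and with $M=N\setminus i$, gives
$$r_i\ge p(1-r_0),\qquad(1-p)\big(f(N)-f(N\setminus i)\big)\ge p\big(1-f(N)\big)>0 .$$
By (5) with $P=\varnothing$, we get $f(N)-r_0>\frac n2p(1-r_0)=1-r_0$, a contradiction. Thus $\mathrm{Quad}\ge1$. □

Theorems 3.3 and 4.2, with Propositions 3.4 and 4.4, answer the question posed in the introduction.

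**Corollary 4.5.** *On every instance, $\frac23\mathrm{PP}\le\mathrm{Quad}\le(1+2/\sqrt3)\,\mathrm{PP}$. Both constants are best possible, even for integer sizes.*

## 5 Asymptotic Analysis without Distributional Assumptions

Let $\theta=\max_{i\in N}c_i\mathsf F_i(b)$, so that $\theta\le v^*$. In the regime of [6, Theorem 3.7], MCK is asymptotically tight and $\theta/v^*\to0$. The power law experiments in that paper suggest that tightness can fail without its moment and tail assumptions. We drop those assumptions, keep only $\theta/v^*\to0$, and determine the worst case.

Rescale so that $b=1$, and define
$$\Phi(M)=\inf_{t\in(0,1]}\frac{v^*_M(t)+\theta}{t}-\theta .$$
Then $\Phi$ is nondecreasing, $0\le\Phi\le v^*$, and
$$v^*_M(t)\ge(\Phi(M)+\theta)\,t-\theta,\qquad t\in[0,1].\tag{11}$$

**Lemma 5.1.** *For all $i\in N$, $M\subseteq N\setminus i$ and $s\in[0,1]$,*
$$\Phi(M\cup i)-\Phi(M)+\bar{\mathsf F}_i(s)\Phi(M)+\tilde{\mathsf E}_i(s)\big(\Phi(M)+\theta\big)\ge c_i\mathsf F_i(s).$$

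*Proof.* Drop the index $i$ from the item's data, and write
$$w=c\mathsf F(s),\quad\mu=\tilde{\mathsf E}(s),\quad p=\bar{\mathsf F}(s),\quad a=\Phi(M)+\theta,\quad\Delta=w-a\mu-p\Phi(M).$$
We must show $\Phi(M\cup i)\ge\Phi(M)+\Delta$. This is clear if $\Delta\le0$, so assume $\Delta>0$. By (1) and (11),
$$v^*_{M\cup i}(t)\ge\mathsf E\big[c+a(t-A)-\theta;\ A\le\min\{s,t\}\big].$$

If $t\ge s$, the right side equals $w+(1-p)(at-\theta)-a(\mu-ps)$. This is at least $at-\theta+\Delta$, since $at-\theta\le\Phi(M)$.

If $t<s$, the right side equals $at-\theta+c\mathsf F(t)+\theta\bar{\mathsf F}(t)-a\tilde{\mathsf E}(t)$. This is again at least $at-\theta+\Delta$, since $c\ge w$, $\theta\ge w$ and $\tilde{\mathsf E}(t)\le\mu$.

In both cases $v^*_{M\cup i}(t)\ge(a+\Delta)t-\theta$, which proves the claim. □

**Theorem 5.2.** *On every instance,*
$$\mathrm{Quad}\le\mathrm{MCK}\le\frac{2}{1-e^{-2}}\,v^*+\theta,\qquad\mathrm{Set}\le2v^*+\theta .$$
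*As $\epsilon\downarrow0$, the supremum of $B/v^*$ over instances with $0<\theta\le\epsilon v^*$ tends to $2/(1-e^{-2})$ for $B=\mathrm{MCK}$ and for $B=\mathrm{Quad}$. It tends to $2$ for $B=\mathrm{Set}$.*

*Proof.* By Lemma 5.1, the choice $f=\Phi$ and $q=\Phi(N)+\theta$ satisfies (2). This gives the bound on Set.

Next, apply Lemma 2.1 to $\Phi$ with $\lambda=2$. Taking expectations in Lemma 5.1 at $M=M_i$ shows that (4) holds with $q=r_0+\theta$. This solution has value $\theta+2r_0+\sum_ir_i\le\theta+2v^*/(1-e^{-2})$.

For sharpness we use the instances $I(n,b,p)$ of Section 3.1, which have $\theta=1$. For Set, let $n,b\to\infty$ in Proposition 3.4 and then let $p\to0$. Since $v^*\le\mathrm{PP}$, the ratio $\mathrm{Set}/v^*$ is at least $2-o(1)$. Moreover, $v^*\ge(\mathrm{Set}-1)/2\to\infty$.

For Quad, take $p=2/n$ and $b=n^2$. The first item always fits. For $k\ge2$, the first $k$ items fit exactly when they all have size $1$. Hence
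$$v^*=1+\sum_{k=2}^n(1-p)^k=\big(1-e^{-2}+o(1)\big)\frac n2 .$$
Let $(q,f)$ be feasible for Quad. Constraint (2), at $(M,s)=(\varnothing,1)$ and at $(M,s)=(N\setminus i,b)$, gives
$$r_i\ge1-p-pr_0-q,\qquad f(N)-f(N\setminus i)\ge1-q(pb+1).$$
Substituting into (5) with $P=\varnothing$ and using $np=2$, we obtain $f(N)\ge n-1-q(b+n)$. Therefore $\mathrm{Quad}\ge(n-1)\,b/(b+n)=(1-o(1))\,n$. □

Thus pairs do not improve the worst case of MCK in this regime, although interactions of higher order do. In particular, the gap of Quad can exceed the factor $2$ that is guaranteed for PP [14].

Since $\theta\le v^*$, Theorem 5.2 also gives $\mathrm{MCK}\le3.32\,v^*$ on every instance, improving the factor $32/7$ inherited from [9]. The following example shows that the term $\theta$ cannot be omitted for MCK.

**Example 5.3.** Let $\kappa=e/(e-1)$ and $b=n^2$. Take one item of value $1$ and deterministic size $b$. Add $n$ items of value $\kappa/n$, each of size $1$ with probability $1-1/n$ and size $b+1$ otherwise. No policy can collect items of both kinds, so $v^*\to1$. Now sum (4) at $s=b$ for the first item and at $s=1$ for the others:
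$$q(b+n)+r_0+\sum_ir_i\ge1+\kappa(1-1/n).$$
Hence $\mathrm{MCK}/v^*\ge1+\kappa-o(1)$, and $1+\kappa>2.58$.

## 6 Conclusions

The quadratic and pseudo-polynomial bounds are always within explicit constant factors of each other, and these factors are exactly $3/2$ and $1+2/\sqrt3$. The two constants have different causes. The first measures what pairs of items can add to an affine approximation, and it is close to the limit $e/(e-1)$ for interactions of every order. The second is the cost of treating capacity as affine, and no choice of item interactions reduces it.

We have not determined the worst-case ratios to $v^*$ when a single item may be worth a constant fraction of the optimum. Our results place this ratio between $2.58$ and $3.32$ for MCK, and between $2.31$ and $3.32$ for Quad. The exact worst-case value of $\mathrm{Quad}/\mathrm{Set}$, which measures what pairs leave to higher-order interactions, is also open.
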